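# Double Projection-Averaging for Matrix-Valued Data: a Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The double projection-averaging characteristic-function-based distance (DPCD) of Liu, Li, You and Zhang compares the distributions of two random $p\times q$ matrices. Their main theorem gives a closed form for the DPCD and asserts that it vanishes only when the distributions coincide. **The second assertion is false whenever $\min(p,q)\ge2$, so the theorem cannot be proved as stated.** We give an explicit Gaussian counterexample and a short proof of a corrected theorem. If the exponent $-1/2$ in the closed form is replaced by $-k/2$ for a positive integer $k$, the distance separates all distributions exactly when $k\ge\min(p,q)$. No moment condition is needed. We also refute and correct the corresponding claims for symmetric and symmetric positive-definite (SPD) matrices, and for the consistency of the permutation test.

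**Keywords:** matrix-valued data, two-sample test, characteristic kernel, Cramér–Wold theorem, projection averaging

## 1. Introduction

Multichannel recordings and covariance estimates are naturally stored as matrices, and one often needs to compare two groups of them. For random matrices $\mathbf X,\mathbf Y\in\mathbb R^{p\times q}$, the problem is to test
$$H_0:P_{\mathbf X}=P_{\mathbf Y}\quad\text{versus}\quad H_1:P_{\mathbf X}\ne P_{\mathbf Y}.$$

For vectors, established approaches include kernel tests (Gretton et al., 2012) and projection averaging (Kim et al., 2020). For matrices, Liu, Li, You and Zhang (2022), hereafter LLYZ, proposed
$$\mathrm{DPCD}(\mathbf X,\mathbf Y)=E_{\alpha,\beta}\big|E_{\mathbf X}e^{i\alpha^T\mathbf X\beta}-E_{\mathbf Y}e^{i\alpha^T\mathbf Y\beta}\big|^2,$$
where $\alpha\sim N_p(0,\gamma\mathbf I_p)$ and $\beta\sim N_q(0,\mathbf I_q)$ are independent and $\gamma>0$ is fixed.

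Their main result, Theorem 1, has two parts. Part (i) says that the DPCD equals
$$E\kappa(\mathbf X_1-\mathbf X_2)-2E\kappa(\mathbf X_1-\mathbf Y_2)+E\kappa(\mathbf Y_1-\mathbf Y_2),\tag{1}$$
where subscripts denote independent copies and $\kappa$ is the function
$$K(\mathbf z)=\det(\mathbf I_q+\gamma\mathbf z^T\mathbf z)^{-1/2}.$$
Part (ii) says that the DPCD is nonnegative and vanishes if and only if $P_{\mathbf X}=P_{\mathbf Y}$.

This paper establishes the following.

(a) Part (i) and nonnegativity hold in all dimensions. The characterization in part (ii) holds exactly when $p=1$ or $q=1$.

(b) Replacing $K$ by $K^{\min(p,q)}$ restores the whole statement for all dimensions and all distributions, and no smaller integer power does so. The proof takes a few lines and needs no projection lemma.

(c) The symmetric and SPD distances have the same defect and a similar correction.

(d) Against some fixed Gaussian alternatives, the power of the DPCD test tends to its significance level. The corrected test is consistent, uniformly over contamination.

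Section 2 contains the counterexamples and corrected theorems, and Section 3 treats the tests. Section 4 credits earlier work, and Section 5 discusses the scope of the results. Proofs are collected in Appendix A and use no result of LLYZ.

## 2. Methodology

Write $r=\min(p,q)$, $\langle\mathbf t,\mathbf z\rangle=\mathrm{tr}(\mathbf t^T\mathbf z)$ and $\varphi_{\mathbf X}(\mathbf t)=Ee^{i\langle\mathbf t,\mathbf X\rangle}$. Throughout, $k$ is a positive integer.

### 2.1 DPCD for matrix-valued data

LLYZ deduce part (ii) from their Lemma 1, which claims that the laws of the scalars $\alpha^T\mathbf X\beta$ determine $P_{\mathbf X}$. The following example refutes both statements.

**Example 1.** Let $\xi,\eta$ be independent $N(0,1)$ variables, and put
$$\mathbf X=\begin{pmatrix}\xi&\eta\\-\eta&\xi\end{pmatrix},\qquad \mathbf Y=\begin{pmatrix}\xi&\eta\\\eta&-\xi\end{pmatrix}.$$
For fixed $\alpha=(a_1,a_2)^T$ and $\beta=(b_1,b_2)^T$,
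$$\begin{aligned}\alpha^T\mathbf X\beta&=(a_1b_1+a_2b_2)\xi+(a_1b_2-a_2b_1)\eta,\\ \alpha^T\mathbf Y\beta&=(a_1b_1-a_2b_2)\xi+(a_1b_2+a_2b_1)\eta.\end{aligned}$$
Both are centred normal with variance $(a_1^2+a_2^2)(b_1^2+b_2^2)$. Hence $\mathrm{DPCD}(\mathbf X,\mathbf Y)=0$ for every $\gamma$. Yet the two laws are mutually singular, because almost surely
$$\det\mathbf X=\xi^2+\eta^2>0>\det\mathbf Y.$$
Padding with zeros extends the example to all $p,q\ge2$.

The proof in LLYZ fails where it passes from equality in law of individual bilinear forms to equality in law of their sums. That step needs the joint laws. In Example 1 all diagonal entries are $N(0,1)$, but $\mathrm{tr}\,\mathbf X=2\xi$ and $\mathrm{tr}\,\mathbf Y=0$.

Since $\alpha^T\mathbf X\beta=\langle\alpha\beta^T,\mathbf X\rangle$, the DPCD compares characteristic functions only at matrices of rank at most one. The next standard lemma describes any comparison of this kind.

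**Lemma 1.** *Let $\Theta,\mathbf X,\mathbf Y$ be random elements of a Euclidean space, and set*
$$D=E|\varphi_{\mathbf X}(\Theta)-\varphi_{\mathbf Y}(\Theta)|^2.$$
*Then $D$ equals (1) with $\kappa(\mathbf z)=E\cos\langle\Theta,\mathbf z\rangle$. Moreover, $D=0$ if and only if $\varphi_{\mathbf X}=\varphi_{\mathbf Y}$ on the support of $\Theta$.*

We therefore put the missing sums into the definition.

**Definition 1.** *Let $(\alpha_j,\beta_j)$, $j\le k$, be independent copies of $(\alpha,\beta)$, and let $\Theta_k=\sum_{j=1}^k\alpha_j\beta_j^T$. Define*
$$\mathrm{DPCD}_k(\mathbf X,\mathbf Y)=E|\varphi_{\mathbf X}(\Theta_k)-\varphi_{\mathbf Y}(\Theta_k)|^2.$$

Thus $\mathrm{DPCD}_1$ is the original DPCD.

**Theorem 1.**

**(i)** *For arbitrary random matrices $\mathbf X,\mathbf Y\in\mathbb R^{p\times q}$, $\mathrm{DPCD}_k(\mathbf X,\mathbf Y)$ equals (1) with*
$$\kappa(\mathbf z)=\det(\mathbf I_q+\gamma\mathbf z^T\mathbf z)^{-k/2}.$$

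**(ii)** *$\mathrm{DPCD}_k(\mathbf X,\mathbf Y)\ge0$, with equality if and only if $\varphi_{\mathbf X}=\varphi_{\mathbf Y}$ on all matrices of rank at most $k$. If $k\ge r$, equality holds if and only if $P_{\mathbf X}=P_{\mathbf Y}$.*

**(iii)** *If $k<r$, there are bounded $\mathbf X,\mathbf Y$ with disjoint supports such that $\mathrm{DPCD}_k(\mathbf X,\mathbf Y)=0$ for every $\gamma$.*

Taking $k=1$ gives statement (a) of the introduction, and taking $k=r$ gives the corrected theorem. The corrected distance requires the same determinants as the original.

The original distance does separate distributions within some familiar classes.

**Proposition 1.** *Suppose that $\mathbf X$ and $\mathbf Y$ are both discrete, or both nondegenerate matrix normal (that is, Gaussian with Kronecker-product covariance). Then $\mathrm{DPCD}(\mathbf X,\mathbf Y)=0$ implies $P_{\mathbf X}=P_{\mathbf Y}$.*

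Simulations comparing two matrix normal laws therefore cannot reveal the defect.

### 2.2 SPCD for symmetric matrix-valued data

On the space $\mathbb S_p$ of symmetric matrices, LLYZ define the SPCD by using $\alpha^T\mathbf X\alpha$ in place of $\alpha^T\mathbf X\beta$. Their Theorem 2(ii) asserts that it separates all distributions.

**Example 2.** The symmetric parts of the matrices in Example 1 are $\xi\mathbf I_2$ and $\mathbf Y$. Their laws differ, but for each fixed $\alpha$ both quadratic forms are $N(0,\|\alpha\|^4)$. Their SPCD is therefore zero. Padding with zeros covers every $p\ge2$.

Sums of the matrices $\alpha_j\alpha_j^T$ are positive semidefinite, so the correction also uses signs.

**Definition 2.** *Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, independent of the $\alpha_j$, and let $\widetilde\Theta_k=\sum_{j=1}^k\sigma_j\alpha_j\alpha_j^T$. For random $\mathbf X,\mathbf Y\in\mathbb S_p$, define*
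$$\mathrm{SPCD}_k(\mathbf X,\mathbf Y)=E|\varphi_{\mathbf X}(\widetilde\Theta_k)-\varphi_{\mathbf Y}(\widetilde\Theta_k)|^2.$$

Because $\varphi(-\mathbf t)=\overline{\varphi(\mathbf t)}$, we have $\mathrm{SPCD}_1=\mathrm{SPCD}$. For $\mathbf z\in\mathbb S_p$ with eigenvalues $\lambda_j$, put
$$\widetilde K(\mathbf z)=\mathrm{Re}\prod_{j=1}^p(1-2i\gamma\lambda_j)^{-1/2},$$
taking the principal root in each factor.

**Theorem 2.**

**(i)** *$\mathrm{SPCD}_k(\mathbf X,\mathbf Y)$ is nonnegative and equals (1) with $\kappa=\widetilde K^k$.*

**(ii)** *If $k\ge p$, it vanishes if and only if $P_{\mathbf X}=P_{\mathbf Y}$.*

**(iii)** *If $k<p$, it vanishes for some pair of distinct compactly supported laws.*

The real part is needed even when $k=1$. Theorem 2(i) of LLYZ omits it, and for the constants $\mathbf X=1$, $\mathbf Y=0$ their formula gives the nonreal value $2-2(1-2i\gamma)^{-1/2}$.

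### 2.3 SPCD$_{\mathrm{Log}}$ for SPD matrix-valued data

The matrix logarithm is a homeomorphism from the SPD matrices onto $\mathbb S_p$. By Theorem 2, $\mathrm{SPCD}_k(\mathrm{Log}\,\mathbf X,\mathrm{Log}\,\mathbf Y)$ separates all SPD distributions exactly when $k\ge p$. The $\mathrm{SPCD}_{\mathrm{Log}}$ of LLYZ is the case $k=1$, and exponentiating the matrices in Example 2 gives a counterexample for it.

## 3. Asymptotic properties

Let $D$ be $\mathrm{DPCD}_k$ or $\mathrm{SPCD}_k$, with kernel $\kappa$. Given independent i.i.d. samples of sizes $n,m\ge2$, its unbiased estimate is
$$\widehat D=\frac{\sum_{i\ne j}\kappa(\mathbf X_i-\mathbf X_j)}{n(n-1)}-\frac{2\sum_{i,j}\kappa(\mathbf X_i-\mathbf Y_j)}{nm}+\frac{\sum_{i\ne j}\kappa(\mathbf Y_i-\mathbf Y_j)}{m(m-1)}.$$

### 3.1 Permutation test

Let $\widehat D_R$ be this statistic after a uniform random permutation $R$ of the pooled sample. At level $\tau\in(0,1)$, the test of LLYZ rejects when $\widehat D\ge c_\tau$, where
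$$c_\tau=\inf\{u:P_R(\widehat D_R>u\mid\text{data})\le\tau\}.$$

**Theorem 3.** *Let $D$ be the original DPCD, and draw the samples from the two laws of Example 1, for any $p,q\ge2$. Then $P(\widehat D\ge c_\tau)\to\tau$ as $n=m\to\infty$.*

By contrast, the sign of the leading $2\times2$ minor identifies the population from a single observation.

### 3.2 Robustness

Consider the contamination model
$$P_{\mathbf X}=(1-\epsilon)Q_{\mathbf X}+\epsilon H,\qquad P_{\mathbf Y}=(1-\epsilon)Q_{\mathbf Y}+\epsilon H,\tag{2}$$
with fixed $Q_{\mathbf X}\ne Q_{\mathbf Y}$. Theorem 7 of LLYZ asserts that the power of the DPCD test tends to one when $\epsilon\le c(n^{-1/2}+m^{-1/2})$ for a small constant $c$.

Theorem 3 refutes this. Take $Q_{\mathbf X},Q_{\mathbf Y}$ from Example 1, with $n=m$ and $\epsilon=n^{-2}$. No observation is contaminated with probability at least $1-2/n$, so the power tends to $\tau$.

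For the corrected distances, the conclusion holds under weaker conditions on $\epsilon$, $n$ and $m$.

**Theorem 4.** *Whenever $D=D(\mathbf X,\mathbf Y)>0$,*
$$P(\widehat D\le c_\tau)\le\frac{16}{\tau D}\Big(\frac1n+\frac1m\Big).$$
*Consequently, in model (2), the tests based on $\mathrm{DPCD}_k$ with $k\ge r$ and on $\mathrm{SPCD}_k$ with $k\ge p$ have power tending to one as $\min(n,m)\to\infty$. For any $\epsilon_0<1$, the convergence is uniform over all $H$ and all $\epsilon\le\epsilon_0$.*

## 4. Related Works

### 4.1 Characteristic kernels

Lemma 1 is known. Sriperumbudur et al. (2010) use this representation to show that a bounded continuous translation-invariant kernel separates all distributions exactly when its spectral measure has full support. Once the supports of $\Theta_k$ and $\widetilde\Theta_k$ are identified, our thresholds also follow from their criterion. The appendix proves them directly. The Gaussian integrals giving the two kernels are those used by LLYZ.

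### 4.2 Restricted Cramér–Wold theorems

It is known that directions lying in a projective hypersurface do not determine a general distribution; see Bélisle et al. (1997) and Cuesta-Albertos et al. (2007). The construction for Theorem 2(iii) is borrowed from this literature.

The result closest to Example 1 is Theorem 2 of Fraiman et al. (2023). It says that a nondegenerate elliptical law is not determined by directions on which a nonzero quadratic form vanishes. Applied to a $2\times2$ minor, it already implies that counterexamples exist. We are not aware of an earlier application to the DPCD.

Theorem 1(iii) rests on the familiar fact that $r-1$ columns of a uniform $r\times r$ orthogonal matrix carry no information about its determinant. The discrete case of Proposition 1 is in the spirit of Heppes (1956).

### 4.3 Permutation tests

The proof of Theorem 3 uses the two-permutation argument of Hoeffding (1952). The proof of Theorem 4 combines the mean embedding of Gretton et al. (2012) with a moment bound on the critical value, a device also used by Kim et al. (2020) and LLYZ.

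## 5. Discussion

We have not given a simpler proof of the original statement, because that statement is false. We have proved its closed form, found exactly the dimensions in which its characterization holds, and proved the full characterization after the smallest integer change of kernel power. The argument is short because $\Theta_r$ has full support, so uniqueness of characteristic functions applies immediately.

The counterexamples concern identification and power. They do not affect the validity of permutation calibration under $H_0$, and they do not contradict the simulations of LLYZ. We have not studied the choice of $\gamma$ for the corrected kernels, and we do not claim that they are more powerful against every alternative.

## Appendix A: Proofs

We use uniqueness of characteristic functions and the Gaussian integral
$$Ee^{-w\xi^2/2}=(1+w)^{-1/2},\qquad \xi\sim N(0,1),\quad\mathrm{Re}\,w\ge0.\tag{3}$$

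**Proof of Lemma 1.** For fixed $\mathbf t$, expanding the square and using independence gives
$$|\varphi_{\mathbf X}(\mathbf t)-\varphi_{\mathbf Y}(\mathbf t)|^2=E\cos\langle\mathbf t,\mathbf X_1-\mathbf X_2\rangle-2E\cos\langle\mathbf t,\mathbf X_1-\mathbf Y_2\rangle+E\cos\langle\mathbf t,\mathbf Y_1-\mathbf Y_2\rangle.$$
Integrating against the law of $\Theta$ gives (1) by Fubini's theorem. The left side is continuous and nonnegative, so its integral is zero exactly when it vanishes on the support of $\Theta$. ∎

**Proof of Theorem 1.** (i) Condition on $\beta$, then diagonalize $\mathbf z^T\mathbf z$ and apply (3):
$$Ee^{i\alpha^T\mathbf z\beta}=Ee^{-\gamma\|\mathbf z\beta\|^2/2}=K(\mathbf z).$$
By independence, $Ee^{i\langle\Theta_k,\mathbf z\rangle}=K(\mathbf z)^k$. Now apply Lemma 1.

(ii) The Gaussian vector $(\alpha_j,\beta_j)_{j\le k}$ has full support. The map taking it to $\sum_j\alpha_j\beta_j^T$ is continuous, and its range is the closed set of matrices of rank at most $k$. This set is therefore the support of $\Theta_k$, and Lemma 1 gives the first assertion. If $k\ge r$, the set is all of $\mathbb R^{p\times q}$, which gives the second.

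(iii) Let $\mathbf O$ be Haar distributed on $SO(r)$, and let $\mathbf J=\mathrm{diag}(-1,1,\dots,1)$. Let $\mathbf X$ and $\mathbf Y$ be $\mathbf O$ and $\mathbf{OJ}$, padded with zeros. Their leading $r\times r$ minors are $1$ and $-1$, so their supports are disjoint.

If $\mathrm{rank}\,\mathbf t\le k<r$, the leading $r\times r$ block $\mathbf t_0$ of $\mathbf t$ annihilates some unit vector $v$. The reflection $\mathbf S=\mathbf I_r-2vv^T$ then satisfies $\mathbf t_0\mathbf S=\mathbf t_0$. Since $\mathbf{SJ}\in SO(r)$, invariance gives $\mathbf{OS}=(\mathbf{OSJ})\mathbf J\overset d=\mathbf{OJ}$. Hence
$$\langle\mathbf t,\mathbf Y\rangle\overset d=\langle\mathbf t_0,\mathbf{OS}\rangle=\langle\mathbf t_0\mathbf S,\mathbf O\rangle=\langle\mathbf t,\mathbf X\rangle.$$
By (ii), $\mathrm{DPCD}_k(\mathbf X,\mathbf Y)=0$. ∎

**Proof of Proposition 1.** By Theorem 1(ii), $\alpha^T\mathbf X\beta\overset d=\alpha^T\mathbf Y\beta$ for all fixed $\alpha,\beta$.

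In the discrete case, let $A$ be a countable set carrying both laws. For distinct $\mathbf z,\mathbf z'\in A$, the polynomial $\alpha^T(\mathbf z-\mathbf z')\beta$ is nonzero, so it vanishes only on a null set. Some $(\alpha,\beta)$ therefore makes $\mathbf z\mapsto\alpha^T\mathbf z\beta$ injective on $A$, and the two laws give each point the same mass.

For a matrix normal law with parameters $(\mathbf M,\mathbf U,\mathbf V)$, the projection has mean $\alpha^T\mathbf M\beta$ and variance $(\alpha^T\mathbf U\alpha)(\beta^T\mathbf V\beta)$. Equality of means gives $\mathbf M'=\mathbf M$. Equality of variances at one $\beta\ne0$ gives $\mathbf U'=c\mathbf U$ for some $c>0$, and then $\mathbf V'=\mathbf V/c$. The covariances $\mathbf V\otimes\mathbf U$ and $\mathbf V'\otimes\mathbf U'$ thus coincide. ∎

**Proof of Theorem 2.** (i) Diagonalizing $\mathbf z$ and applying (3) gives
$$Ee^{i\alpha^T\mathbf z\alpha}=\prod_j(1-2i\gamma\lambda_j)^{-1/2}.$$
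Averaging over a sign takes the real part, so $Ee^{i\langle\widetilde\Theta_k,\mathbf z\rangle}=\widetilde K(\mathbf z)^k$. Now apply Lemma 1.

(ii) By the spectral theorem, the sums $\sum_{j\le k}\sigma_j\alpha_j\alpha_j^T$ range over exactly the symmetric matrices of rank at most $k$. As before, this set is the support of $\widetilde\Theta_k$. It equals $\mathbb S_p$ when $k\ge p$, and Lemma 1 applies.

(iii) Regard $\det$ as a homogeneous polynomial of degree $p$ in orthonormal coordinates on $\mathbb S_p$. Take a smooth compactly supported probability density $g$, and put $f=\det(\partial)g$. Integration by parts gives
$$\widehat f(\mathbf t):=\int e^{i\langle\mathbf t,\mathbf z\rangle}f(\mathbf z)\,d\mathbf z=(-i)^p\det(\mathbf t)\,\widehat g(\mathbf t).$$
Thus $\int f=0$. Also $f\not\equiv0$, because $\widehat g$ is nonzero near the origin. The positive and negative parts of $f$ therefore have the same integral $c>0$, and $f^+/c$ and $f^-/c$ are densities of distinct compactly supported laws. Their characteristic functions differ by $\widehat f/c$, which vanishes on all singular matrices. When $k<p$, these include the support of $\widetilde\Theta_k$. ∎

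For the remaining proofs, let $\Theta$ be the random matrix defining $D$. Regard the complex space $L^2(P_\Theta)$ as a real Hilbert space with inner product $(f,g)=\mathrm{Re}\int f\bar g\,dP_\Theta$, and put $\Phi(\mathbf z)=e^{i\langle\cdot,\mathbf z\rangle}$. Then
$$\|\Phi(\mathbf z)\|=1,\qquad(\Phi(\mathbf z),\Phi(\mathbf z'))=\kappa(\mathbf z-\mathbf z'),\qquad D=\|E\Phi(\mathbf X)-E\Phi(\mathbf Y)\|^2.$$
Write $\mathbf Z_1,\dots,\mathbf Z_N$ for the pooled sample, where $N=n+m$.

**Proof of Theorem 3.** We use the central limit theorem in a separable Hilbert space: for i.i.d. centred vectors with finite second moment, $n^{-1/2}$ times the sum of $n$ terms converges in law to the centred Gaussian with the same covariance (Ledoux and Talagrand, 1991, Chapter 10).

Since $D=0$, the vectors $\Phi(\mathbf X)$ and $\Phi(\mathbf Y)$ have a common mean $\mu$. Let $C_X,C_Y$ be their covariance operators, and put $C=C_X+C_Y$. Then $C\ne0$, because $\mathrm{tr}\,C_X=1-EK(\mathbf X_1-\mathbf X_2)>0$. The vectors $\Psi_i=\Phi(\mathbf Z_i)-\mu$ are independent, centred and bounded.

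Encode a division into two groups of size $n$ by $s\in\{\pm1\}^{2n}$. Subtracting $\mu$ from $\Phi$ leaves the statistic unchanged, so
$$n\widehat D(s)=\Big\|\frac1{\sqrt n}\sum_is_i\Psi_i\Big\|^2-\frac1n\sum_i\|\Psi_i\|^2+\frac1{n(n-1)}\sum_{i\ne j,\ s_i=s_j}(\Psi_i,\Psi_j).\tag{4}$$
The average $n^{-1}\sum_i\|\Psi_i\|^2$ tends to $\mathrm{tr}\,C$ in probability. The variables $(\Psi_i,\Psi_j)$ with $i<j$ are bounded, centred and uncorrelated. The last term of (4) therefore has second moment $O(n^{-2})$, uniformly in $s$.

Let $s$ be the true labels, and let $s',s''$ be independent uniform relabellings. The values of $(s_i,s_i',s_i'')$ divide the indices into eight cells, each of size $n/4+o_P(n)$. Condition on the labels and apply the central limit theorem in each cell. The cell sums of $\Psi_i/\sqrt n$ converge to independent Gaussians, four with covariance $C_X/4$ and four with covariance $C_Y/4$.

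The signed sums in (4) for $s,s',s''$ thus have a jointly Gaussian limit, and each has covariance $C$. Their cross-covariances cancel on summing over the two values of $s_i'$ or of $s_i''$. Hence $n\widehat D(s)$, $n\widehat D(s')$ and $n\widehat D(s'')$ converge jointly to independent copies of
$$W=\|G\|^2-\mathrm{tr}\,C,\qquad G\sim N(0,C).$$
Since $C\ne0$, $W$ has a scaled $\chi_1^2$ variable as an independent summand. Its distribution function $F$ is therefore continuous.

Let $F_n$ be the distribution function of $n\widehat D(s')$ given the data. The joint limit for $s',s''$ gives $EF_n(u)\to F(u)$ and $EF_n(u)^2\to F(u)^2$. So $F_n(u)\to F(u)$ in probability. The convergence is uniform in $u$, because $F_n$ is monotone and $F$ is a continuous distribution function. It follows that $F_n(n\widehat D)$ converges in law to the uniform variable $F(W)$. Finally, $\widehat D\ge c_\tau$ is equivalent to $F_n(n\widehat D)\ge1-\tau$, and the probability of this event tends to $\tau$. ∎

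**Proof of Theorem 4.** Put $\rho=1/n+1/m$ and
$$\widehat\Delta=\frac1n\sum_i\Phi(\mathbf X_i)-\frac1m\sum_j\Phi(\mathbf Y_j).$$
Let $A_X,A_Y\in[-1,1]$ be the two within-sample averages in $\widehat D$. Expanding the square gives
$$\|\widehat\Delta\|^2-\widehat D=\frac{1-A_X}n+\frac{1-A_Y}m\in[0,2\rho].\tag{5}$$

After a random permutation, $\widehat\Delta_R=\sum_iw_i\Phi(\mathbf Z_i)$ with exchangeable weights satisfying $\sum w_i=0$ and $\sum w_i^2=\rho$. Thus $Ew_i^2=\rho/N$ and $Ew_iw_j=-\rho/\{N(N-1)\}$ for $i\ne j$, so
$$E_R\|\widehat\Delta_R\|^2=\rho-\frac{\rho}{N(N-1)}\Big(\Big\|\sum_i\Phi(\mathbf Z_i)\Big\|^2-N\Big)\le2\rho.$$
By (5) and Markov's inequality, $c_\tau\le2\rho/\tau$. Using (5) again, $\widehat D\le c_\tau$ implies $\|\widehat\Delta\|^2\le4\rho/\tau$.

We may assume $D\ge16\rho/\tau$, since otherwise the claimed bound exceeds one. Then $\widehat D\le c_\tau$ implies $\|\widehat\Delta\|\le\sqrt D/2$, whereas $\|E\widehat\Delta\|=\sqrt D$. Independence gives $E\|\widehat\Delta-E\widehat\Delta\|^2\le\rho$, so Chebyshev's inequality yields
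$$P(\widehat D\le c_\tau)\le\frac{4\rho}{D}\le\frac{16\rho}{\tau D}.$$

In model (2), $H$ cancels from $\varphi_{\mathbf X}-\varphi_{\mathbf Y}$, so $D=(1-\epsilon)^2D(Q_{\mathbf X},Q_{\mathbf Y})$. The last factor is positive by Theorem 1(ii) or Theorem 2(ii), which proves the uniform convergence. ∎
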